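# Discriminating Stimulus Sampling from Linear Learning for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The purpose of this paper is to find how many trials are needed to tell the stimulus sampling model for a continuum of responses from the corresponding linear model, when reinforcement is noncontingent and the number $N$ of stimuli is large. Both models are due to Suppes [8], [9]. Theorem 8 of [9], with the Appendix to that paper, separates them for $N=1$ by the probability of two successive responses.

The $N$-element model for finitely many responses goes back to Estes [2], and models for a continuum were compared experimentally in [10]. Closest to our question is the work of Yellott [11]. He argued that with two responses noncontingent events leave essentially no prospect of deciding between the models, and he turned to other schedules. We know of no earlier result that measures this difficulty sharply for all tests at once.

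We assume that the stimuli are sampled with equal probability and share a continuous, strictly positive smearing density, which is not the same at almost all points of reinforcement. The conditioning probability $\theta$ is bounded away from zero, and the linear model has the matching learning parameter $\theta/N$. The subject is at asymptote, and the experimenter knows all past reinforcements. We show that the Kullback–Leibler information per trial is then

$$\Lambda=(1+o(1))\left(\frac{I(\theta)}{N}+\frac{J}{N^2}\right)\qquad(N\to\infty),$$

uniformly in $\theta$, with $I(\theta)$ and $J>0$ in closed form. The function $I$ vanishes at $\theta=2/3$ and nowhere else. The number of trials that is necessary and sufficient for discrimination is of order

$$\frac{N}{(2-3\theta)^2+1/N}.$$

Thus it is of order $N$ for fixed $\theta\ne2/3$, and of order $N^2$ at $\theta=2/3$. For $\theta\to2/3$ we also find the limiting error of the best test.

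The main difficulty is to control the prediction of a response from the whole past to an accuracy beyond the Gaussian approximation. We compare it with a Kalman–Bucy filter [5] through the generating function of its Hermite moments, using the linear form of Bayes' rule as in Zakai [12]. Playing damping at one level of a hierarchy against coupling to the next is an idea used by Lacker [6] for propagation of chaos. A static relative of our problem, noisy sampling with and without replacement, is treated by Han and Niles-Weed [3].

The second section states the axioms, and the third gives three general theorems. The fourth computes $\Lambda$, and the fifth treats tests. A moment estimate is left to the Appendix.

## 2. Axioms.

We use the following case of the theory of [9]. Responses and reinforcements lie in $[a,b]$.

CONDITIONING AXIOMS

C1. On trial $n$ each stimulus $s=1,\dots,N$ has a smearing parameter $Z_{s,n}$. The smearing density $k(x;z)$ is common to all stimuli, and is continuous and strictly positive on $[a,b]^2$.

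C2. Conditioning is effective ($D_n=1$) with probability $\theta$; otherwise $D_n=0$. When it is effective, the parameter of the sampled stimulus moves to the point of reinforcement $Y_n$. No other change occurs.

SAMPLING AXIOM

S. One stimulus $S_n$ is sampled, each with probability $1/N$.

RESPONSE AXIOM

R. Given $S_n$ and the past, the response $X_n$ has density $k(\cdot\,;Z_{S_n,n})$.

The reinforcement $Y_n$ has a fixed distribution $F$. The variables $S_n,D_n,Y_n$ are independent of one another and of earlier trials, and $(D_n,Y_n)$ is independent of $(S_n,X_n)$ and the earlier trials jointly. Being at asymptote means that $n$ runs through all integers and the process is stationary. For each $n$ the $Z_{s,n}$ are then independent with distribution $F$. We fix $k$, $F$ and $\theta_0>0$, take $\theta\in[\theta_0,1]$, and put $\lambda=\theta/N$.

Let $r(x)=\int k(x;z)\,dF(z)$ and $H=L^2(r)$. From now on densities and integrals in $x$ are taken relative to $r(x)dx$. Define

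$$\varphi(z)=\frac{k(\cdot\,;z)}{r}-1\in H,\qquad C=E\varphi(Y)^{\otimes2},\qquad C_3=E\varphi(Y)^{\otimes3},\qquad \omega(y)=\varphi(y)^{\otimes2}-C .$$

Then $E\varphi(Y)=0$ and $\int\varphi(z)=0$. Tensors carry the Hilbert–Schmidt norm and are also read as operators or multilinear forms. We write $C(x)$, $C_3(x)$ and so on for a kernel with its first argument fixed at $x$, and $u\odot v=\frac12(u\otimes v+v\otimes u)$.

We assume $C\neq0$, since otherwise reinforcement has no effect on responses. The eigenvalues $\rho_i$ of $C$ are summable. They are bounded away from 1: if $X$ has law $k(x;Y)dx$ given $Y$, then $\langle h,Ch\rangle=\operatorname{Var}E[h(X)|Y]$, while $k\ge cr$ gives $\operatorname{Var}(h(X)|Y)\ge c\operatorname{Var}h(X)$.

Let $\mathcal G_n$ be generated by all variables of trials before $n$, and $\mathcal F_n$ by their responses and reinforcements only. Put

$$m_n=\frac1N\sum_s\varphi(Z_{s,n}),\qquad \ell_n=\lambda\sum_{j\ge0}(1-\lambda)^j\varphi(Y_{n-1-j}),$$

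$$p_n=1+E[m_n|\mathcal F_n],\qquad q_n=1+\ell_n .$$

The density of $X_n$ given $\mathcal F_n$ is $p_n$. In the linear model [8] with parameter $\lambda$ it is $q_n$. Expectations refer to the stimulus sampling model, and the *information per trial* is

$$\Lambda=E\int p_n\log(p_n/q_n).$$

The conditional mean of $m_n$ given the earlier reinforcements alone is $\ell_n$. Replacing $q_n$ by another density $\tilde q_n$ determined by those reinforcements therefore adds $E\int q_n\log(q_n/\tilde q_n)\ge0$ to $\Lambda$. In this sense our linear model is the closest one.

Some conventions will shorten the estimates.

(i) The letters $c,c'$ denote positive constants independent of $N$, and $N$ is large except in Theorem 1. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$.

(ii) For random elements, $O(\cdot)$ and $o(\cdot)$ hold in $L^j$ for every finite $j$, while $O_2(\cdot)$ and $o_2(\cdot)$ hold in $L^2$. Free arguments $x,y$ are counted as independent random variables with laws $r$ and $F$. Since all response densities lie between $c$ and $c'$, such bounds survive the substitution of $X_n,Y_n$ for $x,y$.

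(iii) A random function $h$ is *tame* if $\int h=0$, $h=O(N^{-1/2})$, and $h$ lies in a compact set of continuous functions that does not depend on $N$. On such a set, smallness in $H$ implies uniform smallness. Hence $P(\|h\|_\infty>\epsilon)$ is negligible for each $\epsilon>0$.

The functions $m_n$, $\ell_n$ and their conditional expectations are tame, since they lie in the closed convex hull of $\varphi([a,b])$.

## 3. General Theorems.

We begin with the $N$-element form of Theorem 8 of [9]. It is a computation of the classical kind, included to show where the value $2/3$ comes from.

**Theorem 1.** *At asymptote the joint density of $X_n$ and $X_{n+j}$, $j\ge1$, is $1+\gamma_jC(x,x')$, where*

$$\gamma_j=\frac{(1-\theta)(1-\lambda)^{j-1}}{N}\qquad\text{and}\qquad\gamma_j=\frac{\lambda(1-\lambda)^j}{2-\lambda}$$

*in the stimulus sampling and linear models respectively. For $N\ge2$ these agree for all $j$ exactly when $2\theta^2-(3N+1)\theta+2N=0$. This equation has one root in $(0,1]$, equal to $2/3+O(1/N)$.*

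Proof: In either model $X_n$ may be generated from $k(\cdot\,;Y_{\tau_n})$, with indices $\tau_n<n$ independent of the reinforcements. So $\gamma_j=P(\tau_n=\tau_{n+j})$. In the first model the same stimulus must be sampled twice without being reconditioned. In the second the $n-\tau_n$ are independent geometric variables with parameter $\lambda$. The rest is algebra. Q.E.D.

To deal with all statistics at once we use power series. Let $\mathbf H\supseteq H$ be a separable Hilbert space, $\Pi$ the projection onto $H$, and $B$ a symmetric operator on $\mathbf H$ with $c\le B\le c'$. For a series $u(\zeta)=\sum_ju_j(\zeta,\dots,\zeta)/j!$ in $\zeta\in\mathbf H$, with symmetric tensors as coefficients, put

$$|u|_t^2=\sum_j\frac{t^j}{j!}\langle u_j,\kappa^{\otimes j}u_j\rangle,\qquad\kappa=\tfrac23B^{-1},\qquad|u|=|u|_1 .$$

These are Fock space norms [4]. They satisfy the Hölder inequality for Wick products (compare [1]):

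$$|uv|_t\le|u|_{t_1}|v|_{t_2},\qquad 1/t=1/t_1+1/t_2. \tag{1}$$

Indeed $|uv|\le\binom{i+j}{i}^{1/2}|u||v|$ for homogeneous terms of degrees $i$ and $j$, and (1) follows from Schwarz's inequality and the binomial theorem.

Define $\partial u(x)=(\Pi\nabla u)(x)$ and $\mathcal Nu=\langle B\zeta,\nabla u\rangle$, where $\nabla$ is the gradient in $\zeta$. Since $\kappa B=2/3$, comparison of coefficients gives

$$\langle u,\mathcal Nu\rangle\ge\tfrac23\int|\partial u(x)|^2,\qquad\langle u,\mathcal Nu\rangle\ge c|u-u_0|^2 , \tag{2}$$

in the inner product of $|\cdot|$.

**Theorem 2.** (Comparison Theorem) *Let $(w_n,h_n)$ be stationary and $\mathcal F_n$-measurable. Suppose $h_n$ is tame, and $w_n$ is a series with constant term 1 and $E|w_n|_t^2<\infty$ for some $t>1$. Write $w_{n+1}(x,y)$ for the value of $w_{n+1}$ when $X_n=x$, $Y_n=y$, and define $\varepsilon,\eta$ by*

$$p_n(x)w_{n+1}(x,y)=(1+h_n(x))w_n+N^{-1/2}\partial w_n(x)+\varepsilon(x,y), \tag{3}$$

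$$E[w_{n+1}|\mathcal F_n]=w_n-N^{-1}\mathcal Nw_n+\eta . \tag{4}$$

*Then, up to a negligible term,*

$$E\|p_n-1-h_n\|^2+\frac1NE\frac{|w_n-1|^2}{|w_n|^2}\le c'\left(E|\varepsilon|^2+NE|\eta|^2\right).$$

Proof: Write $w=w_n$, so that $|w|\ge1$. Let $\hat q=1+h_n$ if $\|h_n\|_\infty\le1/10$. Otherwise let $\hat q=1$ and absorb $h_nw$ into $\varepsilon$. This changes $E(|\varepsilon|^2/|w|^2)$ by at most a factor 2 and a negligible term.

Put $d=N^{-1/2}\partial w+\varepsilon$, so that $p_nw_{n+1}=\hat qw+d$. From $\log t\le t-1$,

$$E\left[\log\frac{p_n}{\hat q}(X_n)+\log\frac{|w_{n+1}|^2}{|w|^2}\,\Big|\,\mathcal F_n\right]\le\iint\frac{|\hat qw+d|^2}{\hat q|w|^2}-1=\frac{2\langle w,\iint d\rangle+\iint|d|^2/\hat q}{|w|^2}. \tag{5}$$

By (4), $\iint d=-N^{-1}\mathcal Nw+\eta$, and $\eta$ has no constant term. By (2),

$$\iint\frac{|d|^2}{\hat q}\le\frac{10}9\iint\left(\frac{11}{10N}|\partial w|^2+11|\varepsilon|^2\right)\le\frac{11}{6N}\langle w,\mathcal Nw\rangle+13\iint|\varepsilon|^2 .$$

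The last numerator in (5) is therefore at most

$$-\frac{\langle w,\mathcal Nw\rangle}{6N}+2|w-1||\eta|+13\iint|\varepsilon|^2\le-\frac cN|w-1|^2+c'N|\eta|^2+13\iint|\varepsilon|^2 .$$

Take expectations in (5). The second logarithm has mean zero by stationarity. The first has mean at least $cE\|p_n-\hat q\|^2$, because both densities are bounded. Q.E.D.

The next theorem evaluates time averages. We write $\operatorname{Av}$ for the average over $1\le n\le T$.

**Theorem 3.** (Averaging Theorem) *Let $z_n$ be the stationary solution, in a Hilbert space, of*

$$z_{n+1}=(1-\mu/N)z_n+N^{-1/2}\chi_n,\qquad c\le\mu\le c'.$$

*Suppose $\chi_n$ is stationary and $\mathcal F_{n+1}$-measurable, with $\chi_n=O(1)$ and $E[\chi_n|\mathcal F_n]=o(N^{-1/2})$. Then $z_n=O(1)$. If $z',\mu',\chi'$ is a second such system and $T/N\to\infty$, then*

$$\operatorname{Av}z_n=o(1),\qquad(\mu+\mu')\operatorname{Av}\langle z_n,z_n'\rangle=\operatorname{Av}E[\langle\chi_n,\chi_n'\rangle|\mathcal F_n]+o(1).$$

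Proof: Write $z_n$ as a geometric sum. Burkholder's inequality bounds its martingale part and Minkowski's inequality bounds the rest. Next,

$$N\big(\langle z_{n+1},z'_{n+1}\rangle-\langle z_n,z'_n\rangle\big)=-(\mu+\mu')\langle z_n,z_n'\rangle+\langle\chi_n,\chi'_n\rangle+\sqrt N\big(\langle z_n,\chi'_n\rangle+\langle\chi_n,z'_n\rangle\big)+o(1).$$

The average of the left side is $O(N/T)$. Replacing the terms on the right by their conditional means changes the average by $O(\sqrt{N/T})$, and the third term has conditional mean $o(1)$. The same argument applied to $N(z_{n+1}-z_n)$ gives $\operatorname{Av}z_n=o(1)$. Q.E.D.

## 4. Noncontingent Reinforcement with Many Stimuli.

Let $N\to\infty$, allow $\theta$ to vary with $N$, and put $\delta=\sqrt N(2-3\theta)$. By passing to subsequences it is enough to consider two cases. In each we choose a space $\mathbf H$, a bounded function $\psi:[a,b]\to\mathbf H$ with $\Pi\psi=\varphi$ and $E\psi(Y)=0$, and an operator $B$. We write $C^\psi$ for the covariance of $\psi(Y)$, and set

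$$G=B-\theta,\qquad\Sigma=G+\theta C^\psi .$$

*Case I: $|\delta|\to\infty$.* Take $\mathbf H=H$, $\psi=\varphi$ and $B=(\theta^2+\theta(2-3\theta)C)^{1/2}$. Here $B^2\ge\theta^2(1-C)\ge c$, $\Sigma=B-\theta(1-C)$, and

$$G^2+2\theta G=\theta(2-3\theta)C. \tag{6}$$

Thus $G=\theta(2-3\theta)(B+\theta)^{-1}C$, which gives $c|2-3\theta|\le\|G\|\le\sup_x\|G(x)\|\le c'|2-3\theta|$.

*Case II: $\delta$ bounded.* Take $\mathbf H=H\oplus H^{\otimes2}$, $\psi=(\varphi,\gamma\omega)$ and $B=\theta$, so that $G=0$. The constant $\gamma>0$ is chosen so small that $C^\psi\le1$.

In both cases $B$ and $\Sigma$ have a common eigenbasis, $0\le\Sigma\le B$, and $\operatorname{tr}\Sigma\le c'$.

Let $M_n$ and $\hat C_n$ be the averages over $s$ of $\psi(Z_{s,n})$ and $\psi(Z_{s,n})^{\otimes2}$. By independence, $M_n$, $\hat C_n-C^\psi$ and $(\hat C_n-C^\psi)(x)$ are $O(N^{-1/2})$. We predict $M_n$ by the stationary solution of

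$$L_{n+1}=(1-B/N)L_n+N^{-1}\big(\theta\psi(Y_n)+G(X_n)\big),$$

and put $h_n=\Pi L_n$ and $e_n=\sqrt N(M_n-L_n)$. In Case II, $h_n=\ell_n$.

Dropping the index $n$ and writing $Z=Z_{S_n,n}$, we obtain from Axiom C2

$$\Delta:=e_{n+1}-e_n=N^{-1/2}\xi-N^{-1}Be,\qquad\xi=(D-\theta)\psi(Y)-D\psi(Z)+\theta M-G(X)+Gm. \tag{7}$$

The variables $L$, $\xi$ and $\sqrt N\Delta$ are uniformly bounded, and $E[\xi|\mathcal G_n]=0$. The conditional covariance of $\xi$ is

$$\Gamma=\theta(1-\theta)C^\psi+\theta\hat C+\theta(G\hat C+\hat CG)+\int G(x)^{\otimes2}(1+m(x))-(BM)^{\otimes2}. \tag{8}$$

On setting $\hat C=C^\psi$ and $M=0$, this becomes $2B\Sigma$ in Case I, by (6). In Case II it becomes $2B\Sigma+\theta(2-3\theta)C^\psi$. Hence

$$\|\Gamma-2B\Sigma\|\le c'\big(\|M\|+\|\hat C-C^\psi\|+N^{-1/2}\big). \tag{9}$$

The generating function of the Hermite polynomials with covariance $\Sigma$ is

$$\Phi(e)=\exp\big(\langle\zeta,e\rangle-\tfrac12\langle\zeta,\Sigma\zeta\rangle\big).$$

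The Appendix deduces the following from (7) and (9):

$$e_n=O(1),\qquad P(\|e_n\|>\log N-1)\text{ is negligible},\qquad E\big[|\Phi(e_n)|_{9/8}^{2.2};\ \|e_n\|\le\log N+1\big]\le c'. \tag{10}$$

Let $\Phi_n=\Phi(e_n)$ if $\|e_n\|\le\log N$, and $\Phi_n=1$ otherwise. Put $u_n=E[\Phi_n|\mathcal F_n]$.

**Theorem 4.** (First Prediction Theorem) *In both cases $p_n-1-h_n=O_2(1/N)$ and $E|u_n-1|^{2.1}\to0$.*

Proof: We first check that $h_n$ is tame. It has integral zero, and $h_n=m_n-N^{-1/2}\Pi e_n=O(N^{-1/2})$. In Case I it is a weighted average of the functions $\varphi(Y_j)+(G(X_j)-Gh_j)/\theta$, $j<n$. Like $C$, the operator $G$ maps bounded subsets of $H$ into fixed compact sets of continuous functions. By (6) the $G(x)$ also lie in such a set. This gives compactness, which in Case II is already known.

We have $\Phi(e+\Delta)=\Phi(e)\exp\langle\zeta,\Delta\rangle$, and in every norm $|\cdot|_t$,

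$$\exp\langle\zeta,\Delta\rangle=1+\frac{\langle\zeta,\xi\rangle}{N^{1/2}}+\frac{\frac12\langle\zeta,\xi\rangle^2-\langle\zeta,Be\rangle}{N}+\frac{\frac16\langle\zeta,\xi\rangle^3-\langle\zeta,\xi\rangle\langle\zeta,Be\rangle}{N^{3/2}}+O(N^{-2}). \tag{11}$$

Also

$$\partial\Phi(e)(x)=\big((\Pi e)(x)-\langle\Sigma(x),\zeta\rangle\big)\Phi(e),\qquad\mathcal N\Phi(e)=\langle B\zeta,e-\Sigma\zeta\rangle\Phi(e).$$

Let $E'$ denote averaging over $S_n$ and $D_n$, with the past and the values $X_n=x$, $Y_n=y$ held fixed. From (7),

$$E'[(1+\varphi(Z)(x))\xi]=-\theta\hat C(x)+\theta m(x)M-(1+m(x))(G(x)-Gm)=-\Sigma(x)+O(N^{-1/2}). \tag{12}$$

Since $m=h+N^{-1/2}\Pi e$, equations (9), (11) and (12) give

$$E'[(1+\varphi(Z)(x))\Phi(e+\Delta)]=(1+h(x))\Phi(e)+N^{-1/2}\partial\Phi(e)(x)+N^{-1}\Phi(e)\alpha,$$

$$E[\Phi(e+\Delta)|\mathcal G_n]=\Phi(e)-N^{-1}\mathcal N\Phi(e)+N^{-3/2}\Phi(e)\beta,$$

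where the series $\alpha=\alpha(x,y)$ and $\beta$ are $O(1)$ in every norm $|\cdot|_t$.

If $\|e\|\le\log N-1$, these identities hold with $\Phi_n,\Phi_{n+1}$ in place of $\Phi(e),\Phi(e+\Delta)$. On the complementary event, the norms of $\Phi_n$, $\partial\Phi_n$, $\mathcal N\Phi_n$ and, by (1), $\Phi_{n+1}$ are at most $c'(1+|\Phi(e)|_{9/8}1_{\|e\|\le\log N+1})$. So by (10) and Hölder's inequality the replacement causes an error that is negligible in mean square.

Bayes' rule reads

$$p_n(x)u_{n+1}(x,y)=E\big[E'[(1+\varphi(Z)(x))\Phi_{n+1}]\,\big|\,\mathcal F_n\big].$$

Therefore $u_n$ satisfies (3) and (4), up to negligible terms, with

$$\varepsilon=N^{-1}E[\Phi_n\alpha|\mathcal F_n],\qquad\eta=N^{-3/2}E[\Phi_n\beta|\mathcal F_n]. \tag{13}$$

By (1) with $t_1=9/8$ and $t_2=18$, and by (10), both $\Phi_n\alpha$ and $\Phi_n\beta$ are $O_2(1)$ in the norm $|\cdot|_{18/17}$. Theorem 2 now gives the first assertion, and shows that $|u_n-1|\to0$ in probability. The second assertion follows because $E|u_n|^{2.2}$ is bounded. Q.E.D.

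Interpolation between this theorem and the bound $O(N^{-1/2})$ gives

$$p_n-1-h_n=o(N^{-1/2}). \tag{14}$$

In Case II, Theorem 4 already shows that $\Lambda=O(N^{-2})$. To find the constant we need the leading term of $p_n-q_n$. Define stationary sequences by

$$\begin{aligned}
V_{n+1}&=(1-\lambda)V_n+N^{-1/2}\theta\,\omega(Y_n),\\
R_{n+1}&=(1-2\lambda)R_n+N^{-1/2}\Big(-\tfrac49\omega(Y_n)-\tfrac49\varphi(Y_n)\odot C(X_n)+\tfrac2{27}\big(C_3(X_n)-C_3\ell_n\big)\Big),\\
A_n&=\tfrac12\delta C+(1-\theta)V_n+R_n,\\
v_{n+1}&=(1-\lambda)v_n+N^{-1/2}\big(A_n(X_n)-A_n\ell_n\big).
\end{aligned} \tag{15}$$

The three driving terms have conditional means $0$, $\frac2{27}C_3(p_n-q_n)$ and $A_n(p_n-q_n)$. By (14), Theorem 3 applies to the recursions in turn. It also applies, uniformly, when arguments of the kernels are held fixed. So all these sequences and their values at points are $O(1)$.

Written as geometric sums, $V_n/\sqrt N$ and $R_n/\sqrt N$ are seen to lie in fixed compact sets of continuous functions, and then so does $v_n/N$. All the kernels integrate to zero in each argument. Hence $\ell_n+v_n/N$ is tame.

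**Theorem 5.** (Second Prediction Theorem) *In Case II, $p_n=q_n+v_n/N+o_2(1/N)$.*

Proof: Write $e_n=(\Pi e_n,\gamma W_n)$. The restriction of $\sqrt N(\hat C_n-C^\psi)$ to $H$ is then $V_n+W_n$. For $\zeta\in H$, equations (8), (11) and (12) give, up to $O(N^{-1/2})$,

$$\alpha=-\theta(V+W)(x,\zeta)-\theta\langle\zeta,e\rangle+\tfrac\theta2\big[(1-\theta)\varphi(y)^{\otimes2}-2(1-\theta)\varphi(y)\odot C(x)+C+C_3(x)\big](\zeta,\zeta),$$

$$\beta=\tfrac\theta2(\delta C+V+W)(\zeta,\zeta)+\tfrac16\big[\theta(1-\theta)(1-2\theta)-\theta\big]C_3(\zeta,\zeta,\zeta).$$

Here we have used $E(D-\theta)^2=E[D(D-\theta)]=\theta(1-\theta)$ and $E(D-\theta)^3=\theta(1-\theta)(1-2\theta)$.

Since $\nabla\Phi(e)=(e-\Sigma\zeta)\Phi(e)$, Theorem 4 shows that $E[\Phi_n|\mathcal F_n]\to1$ and $E[\Phi_ne_n|\mathcal F_n]-\Sigma\zeta\to0$, coefficient by coefficient in $L^{2.1}$. From now on restrict all series to $\zeta\in H$. This commutes with $\partial$ and $\mathcal N$ and does not increase norms.

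As $V$ is $\mathcal F_n$-measurable, the effect of the conditional expectations in (13) is to replace $\Pi e$ by $\theta C\zeta$ and $W$ by $\theta C_3\zeta$, with error $o_2(1)$ in each coefficient. The error is also $o_2(1)$ in the norm $|\cdot|$, because the bound in $|\cdot|_{18/17}$ controls the terms of high degree uniformly. Since $\theta\to2/3$, we get $N\varepsilon=\bar\alpha+o_2(1)$ and $N^{3/2}\eta=\bar\beta+o_2(1)$, where

$$\bar\alpha=-\theta V(x,\zeta)+\tfrac19\big[\omega(y)-2\varphi(y)\odot C(x)-C_3(x)\big](\zeta,\zeta),$$

$$\bar\beta=\tfrac\theta2(\delta C+V)(\zeta,\zeta)+\tfrac8{81}C_3(\zeta,\zeta,\zeta).$$

We cancel these terms by means of the polynomial

$$U_n=\langle v_n,\zeta\rangle+\tfrac12(A_n+\theta V_n)(\zeta,\zeta)+\tfrac4{81}C_3(\zeta,\zeta,\zeta).$$

By (15), $\sqrt N(U_{n+1}(x,y)-U_n)$ equals

$$A_n(x,\zeta)+\big[\tfrac19\omega(y)-\tfrac29\varphi(y)\odot C(x)+\tfrac1{27}C_3(x)\big](\zeta,\zeta)+o(1).$$

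That is,

$$U_{n+1}(x,y)=U_n+N^{-1/2}\big(\partial U_n(x)-v_n(x)+\bar\alpha\big)+o(N^{-1/2}). \tag{16}$$

Up to $o(1/N)$, the conditional mean increment of $v$ is $-\lambda v$, and that of $A+\theta V$ is

$$-\lambda V-2\lambda R=-2\lambda(A+\theta V)+\lambda(\delta C+V).$$

The operator $\mathcal N$ multiplies terms of degree $j$ by $j\theta$, and $3\theta\cdot\frac4{81}\to\frac8{81}$. Hence

$$E[U_{n+1}|\mathcal F_n]=U_n-N^{-1}\mathcal NU_n+N^{-1}\bar\beta+o(1/N). \tag{17}$$

Put $w_n=u_n-N^{-1/2}U_n$. By (17) it satisfies (4) with an error $o_2(N^{-3/2})$. By (16),

$$p_nw_{n+1}=\Big(q_n+\frac{v_n}N\Big)w_n+N^{-1/2}\partial w_n-N^{-1/2}(p_n-q_n)U_n-\frac{v_n}N(w_n-1)+o_2(1/N).$$

The third term on the right is $o_2(1/N)$ by (14). The fourth is $o_2(1/N)$ by Theorem 4 and Hölder's inequality. A second application of Theorem 2, with $\mathbf H=H$ and the tame function $\ell_n+v_n/N$, completes the proof. Q.E.D.

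We can now state the main result.

**Theorem 6.** (Information Theorem) *Under the assumptions of Section 2, as $N\to\infty$ and uniformly for $\theta\in[\theta_0,1]$,*

$$\Lambda=(1+o(1))\left(\frac{I(\theta)}N+\frac J{N^2}\right),$$

*where*

$$I(\theta)=\frac\theta4\sum_i\left(\sqrt{1+\frac{2-3\theta}{\theta}\rho_i}-1\right)^2,$$

$$J=\frac{E\|\omega(Y)\|^2}{216}+\frac{\operatorname{tr}C\,\operatorname{tr}C^2+\operatorname{tr}C^3}{72}+\frac{\|C_3\|^2}{1296}.$$

*Moreover $J>0$ and $c(2-3\theta)^2\le I(\theta)\le c'(2-3\theta)^2$.*

Proof: With the operator $G$ of Case I, which is defined for every $\theta$, we have $I(\theta)=\|G\|^2/4\theta$. This and $C\ne0$ give the last sentence of the theorem.

Let $\Lambda^*=I(\theta)/N+J/N^2$. Put $s_n=h_n-\ell_n$ in Case I and $s_n=v_n/N$ in Case II. Theorems 4 and 5 give

$$E\|p_n-q_n-s_n\|^2=o(\Lambda^*). \tag{18}$$

We claim that whenever $T/N\to\infty$,

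$$\operatorname{Av}\|s_n\|^2=(2+o(1))\Lambda^*. \tag{19}$$

In Case I, $s_{n+1}=(1-\lambda)s_n+N^{-1}(G(X_n)-Gh_n)$. Apply Theorem 3 with $\chi_n=(G(X_n)-Gh_n)/\|G\|$, as (14) permits. Since $E[\|\chi_n\|^2|\mathcal F_n]=1+o(1)$, the average in (19) is $(1+o(1))\|G\|^2/(2\theta N)$. This is the claim, because here $\Lambda^*\sim I(\theta)/N$.

In Case II, the three summands driving $R_n$ are conditionally orthogonal up to $o(1)$. Also

$$E[\|\varphi(Y_n)\odot C(X_n)\|^2|\mathcal F_n]=\tfrac12(\operatorname{tr}C\operatorname{tr}C^2+\operatorname{tr}C^3)+o(1).$$

Theorem 3 therefore gives, up to $o(1)$, $\operatorname{Av}V_n=\operatorname{Av}R_n=0$ and

$$\operatorname{Av}\|V_n\|^2=\tfrac13E\|\omega\|^2,\qquad\operatorname{Av}\langle V_n,R_n\rangle=-\tfrac4{27}E\|\omega\|^2,$$

$$\operatorname{Av}\|R_n\|^2=\tfrac2{27}E\|\omega\|^2+\tfrac1{27}(\operatorname{tr}C\operatorname{tr}C^2+\operatorname{tr}C^3)+\tfrac1{486}\|C_3\|^2 .$$

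Consequently

$$\operatorname{Av}\|A_n\|^2=\tfrac14\delta^2\|C\|^2+\tfrac83J+o(1).$$

One more application gives $\operatorname{Av}\|v_n\|^2=\frac34\operatorname{Av}\|A_n\|^2+o(1)$. Since $NI(\theta)=\frac3{32}\delta^2\|C\|^2+o(1)$, this proves (19).

By (18), (19) and stationarity, $E\|p_n-q_n\|^2\sim2\Lambda^*$. For densities between $c$ and $c'$, Taylor's formula gives

$$\Big|\int p\log\frac pq-\tfrac12\|p-q\|^2\Big|\le c'\big(\|p-1\|_\infty+\|q-1\|_\infty\big)\|p-q\|^2 . \tag{20}$$

As $p_n-1$ and $q_n-1$ are tame and $\Lambda^*\ge J/N^2$, it follows that $\Lambda\sim\Lambda^*$. Every sequence of values of $\theta$ has a subsequence in one of the two cases, so the convergence is uniform. Q.E.D.

As an example, take uniform reinforcement on a circle and $k(x;z)=(1+\epsilon\cos(x-z))/2\pi$, with $0<\epsilon<1$. Then $C$ has the double eigenvalue $\rho=\epsilon^2/4$, $C_3=0$, and $J=\rho^2/108+\rho^3/12$.

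## 5. Discrimination of the Models.

Suppose the experimenter's record consists of the responses on trials $1,\dots,T$ and all reinforcements up to trial $T$. Let $\mathcal E$ be the smallest sum of the two error probabilities among all tests, based on this record, of the stimulus sampling model against the linear model with parameter $\theta/N$.

**Theorem 7.** (Discrimination Theorem) *Under the assumptions of Section 2, let $N\to\infty$, with $T$ and $\theta\in[\theta_0,1]$ depending on $N$. Put $\tau_N=T\,(I(\theta)/N+J/N^2)$.*

*(a) If $\tau_N\to0$, then $\mathcal E\to1$.*

*(b) If $\tau_N\to\infty$, then $\mathcal E\to0$.*

*(c) If $\theta\to2/3$ and $\tau_N\to\tau\in(0,\infty)$, then $\mathcal E\to\operatorname{erfc}(\sqrt\tau/2)$.*

Proof: Let $p'_n$ be the conditional expectation of $p_n$ given the part of the record that precedes trial $n$. The log likelihood ratio is $l=\sum_{n=1}^Tl_n$, with $l_n=\log(p'_n/q_n)(X_n)$, and $\mathcal E=E\min(1,\exp(-l))$. Convexity gives $El\le T\Lambda$. So (a) follows from Pinsker's inequality and Theorem 6.

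In (b) and (c) we have $T/N\to\infty$, and we may again assume Case I or Case II. We first show that the unrecorded responses do not matter. Let $s'_n$ be computed like $s_n$, but with the recursions that involve responses started from zero on trial 1.

In Case I the recursion is $s_{n+1}=(1-B/N)s_n+N^{-1}(G(X_n)-G\ell_n)$, so $s_n-s_n'=(1-B/N)^{n-1}s_1$. In Case II,

$$N(s_n-s'_n)=(1-\lambda)^{n-1}v_1+N^{-1/2}\sum_{j=1}^{n-1}(1-\lambda)^{n-1-j}(1-2\lambda)^{j-1}\big(R_1(X_j)-R_1\ell_j\big).$$

This is $O((1-\lambda)^n)$, by $1-2\lambda\le(1-\lambda)^2$ and the moment estimate in the proof of Theorem 3.

In both cases $q_n+s_n'$ is a function of the record before trial $n$. Conditional expectation minimizes mean square error, so (18) gives

$$E\|p_n-p_n'\|^2\le E\|p_n-q_n-s'_n\|^2\le\big(o(1)+c'\exp(-cn/N)\big)\Lambda^* .$$

With (18) and (19) this yields $\tau_N^{-1}\sum_n\|p_n'-q_n\|^2\to2$ in $L^1$.

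The conditional mean of $l_n$ given the preceding record is estimated by (20). By the same expansion, its conditional variance is $\|p_n'-q_n\|^2$ with an error of the same form. Since $p_n'-1$ is tame, the sums of the conditional means and of the conditional variances, divided by $\tau_N$, tend in $L^1$ to 1 and 2. In (b), Chebyshev's inequality now gives $l\to\infty$ in probability.

In (c), $T=O(N^2)$. Tameness then shows that $\max_{1\le n\le T}\|\log(p'_n/q_n)\|_\infty\to0$ in probability, which implies the conditional Lindeberg condition. By the martingale central limit theorem, $l$ tends in law to a normal variable with mean $\tau$ and variance $2\tau$. For that variable the mean of $\min(1,\exp(-l))$ is $\operatorname{erfc}(\sqrt\tau/2)$. Q.E.D.

The bounds on $I(\theta)$ in Theorem 6 turn (a) and (b) into the number of trials stated in the Introduction. Part (a) applies also to any smaller record, in particular to the responses alone. Unequal sampling probabilities and contingent schedules are not covered by these theorems.

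## APPENDIX

We prove (10). Put

$$\Omega=(\tfrac43B+\Sigma)^{-1},\qquad Q(e)=\langle e,\Omega e\rangle,\qquad Q_1(e)=\langle\Omega e,Be\rangle .$$

Both forms are comparable with $\|e\|^2$, and $\Omega\Sigma\le3/7$.

Mehler's formula for the Hermite polynomials states that, for $0\le t<1$,

$$\sum_j\frac{t^j\mathrm{He}_j(z)^2}{j!}=(1-t^2)^{-1/2}\exp\frac{tz^2}{1+t}.$$

Apply it in each coordinate of the common eigenbasis of $B$ and $\Sigma$, using the exponential series where $\Sigma$ vanishes. Since $\frac34B^{-1}\Sigma\le\frac34$ and this operator has bounded trace,

$$|\Phi(e)|_{9/8}^2=\det\big(1-(\tfrac34B^{-1}\Sigma)^2\big)^{-1/2}\exp Q(e)\le c'\exp Q(e). \tag{21}$$

Let $\nu(t)=2.2\sqrt N\big((1+t/\sqrt N)^{1/2}-1\big)$ and $\Psi_n=\exp\nu(Q(e_n))$. Write $\nu'$ for the derivative at $Q(e_n)$. Then $\nu'\le1.1$ and $\nu'\|e_n\|\le c'N^{1/4}$. By concavity and (7),

$$\log\frac{\Psi_{n+1}}{\Psi_n}\le\frac{2\nu'}{\sqrt N}\langle\Omega e,\xi\rangle+\frac{\nu'}N\big(c'-2Q_1(e)\big).$$

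The first term on the right has conditional mean zero and is bounded by $c'N^{-1/4}$. Therefore

$$E[\Psi_{n+1}|\mathcal G_n]\le\Psi_n\exp\Big\{\frac{\nu'}N\Big(c'-2Q_1(e)+(2.2+c'N^{-1/4})\langle\Omega e,\Gamma\Omega e\rangle\Big)\Big\}.$$

Now $\langle\Omega e,2B\Sigma\Omega e\rangle\le\frac67Q_1(e)$, and $2.2\cdot\frac67<1.9$. If $\|\Gamma-2B\Sigma\|$ is below a suitable constant, the exponent is thus at most $\nu'(c'-Q_1(e)/10)/N$. Since $\nu'\ge(1+Q(e))^{-1/2}$, this is at most $-2/N$ outside a fixed ball. Inside the ball $\Psi_n\le c'$. Hence on this event

$$E[\Psi_{n+1}|\mathcal G_n]\le(1-1/N)\Psi_n+c'/N .$$

An average of $N$ independent, centered, uniformly bounded vectors in a Hilbert space exceeds $\epsilon$ in norm with probability at most $2\exp(-cN\epsilon^2)$ (Pinelis [7]). By (9), the event above fails with probability at most $c'\exp(-cN)$. Since always $\|e_n\|\le c'\sqrt N$, we have $\Psi_n\le\exp(c'N^{3/4})$, and the failure contributes a negligible amount to $E\Psi_{n+1}$. Taking expectations and using stationarity, we conclude that $E\Psi_n\le c'$.

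Since $\nu(t)\ge2(\sqrt{1+t}-1)$, all moments of $e_n$ are bounded. For $t\le c'\log^2N$ we have $\nu(t)=1.1t+o(1)$. Markov's inequality then gives $P(\|e_n\|>\log N-1)\le c'\exp(-c\log^2N)$, and (21) gives the last assertion of (10). Q.E.D.
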